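\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}

\title{A Short Proof of the Sign Change Condition\\
for a Linear Estimator to be a\\ Local Polynomial Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Sidorenko and Riedel proved that a linear estimator of a function or a
derivative, exact on polynomials of degree below $p$, comes from a
non-negatively weighted least squares fit of such polynomials precisely
when its kernel changes sign fewer than $p$ times. A shorter proof is given.
One identity for the residuals serves for both directions, and replaces the
solution of the normal equations and the uniqueness lemma for kernels.
The argument remains valid when the normal equations are singular.
\end{abstract}

\section{Kernels of Local Polynomial Regression}

Suppose that measurements $y_1,\ldots,y_N$ of a function $f$ are taken at
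points $x_1<\cdots<x_N$, and that $f^{(q)}(t)$ is estimated by
$\sum_i K_iy_i$. The point $t$ and the integers $0\le q<p$ are fixed
throughout, and $\Pi$ denotes the space of real polynomials of degree at
most $p-1$. The kernel $K=(K_1,\ldots,K_N)$ is of {\em type} $(q,p)$ if
\begin{equation}\label{moment}
 \sum_{i=1}^N K_iP(x_i)=P^{(q)}(t)\qquad\mbox{for all }P\in\Pi .
\end{equation}
Written in the basis $(x-t)^m/m!$, these are the usual moment conditions.
A {\em sign change} of $K$ is an interval $(x_j,x_k)$, $j<k$, such that
$K_jK_k<0$ and $K_i=0$ for $j<i<k$. Distinct sign changes are disjoint.

Local polynomial regression of degree $p-1$ (Cleveland (1979), Hastie and
Loader (1993)) starts instead from weights $w_i\ge0$. A {\em fit} to the data
is a polynomial $P\in\Pi$ minimizing
\[
 F(P)=\sum_{i=1}^N w_i\,\bigl(y_i-P(x_i)\bigr)^2 .
\]
A fit always exists, and it is unique when $p$ or more weights are positive.
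The weights {\em generate} $K$ if $P^{(q)}(t)=\sum_iK_iy_i$ for every
$y\in\mathbb{R}^N$ and every fit $P$ to $y$.

Our subject is the following equivalence, which is Theorem~1 of Sidorenko and
Riedel (1993a) and Theorem~3 of their companion paper (1993b). We add a last
sentence to cover the convention that a regression must have a unique fit.

\medskip
\noindent{\bf Theorem 1.}
{\em Let $K$ be of type $(q,p)$. Non-negative weights generating $K$ exist
if and only if $K$ has at most $p-1$ sign changes. When they exist and
$N\ge p$, they can be chosen so that the fit is unique.}
\medskip

The proof, given in the Appendix, also identifies all the generating weights.

\medskip
\noindent{\bf Corollary.}
{\em Weights $w_i\ge0$ generate a kernel $K$ of type $(q,p)$ if and only if,
for some $H\in\Pi$,}
\begin{equation}\label{factor}
 K_i=w_iH(x_i),\qquad i=1,\ldots,N .
\end{equation}

The argument of Sidorenko and Riedel has four parts. They invert the matrix of
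the normal equations to write the kernel of a regression in the form
(\ref{factor}), for which they refer to M\"uller (1987). They note that this
kernel is of type $(q,p)$. They prove a lemma that, for given weights, only one
kernel of type $(q,p)$ has the form (\ref{factor}). Finally, they relate
(\ref{factor}) to sign changes, by counting the roots of $H$ in one direction
and prescribing them in the other.

We keep their last step and dispense with the first three. By
(\ref{moment}), the equality $P^{(q)}(t)=\sum_iK_iy_i$ says that $K$ is
orthogonal to the residuals of the fit. When (\ref{factor}) holds, this is
itself a normal equation. Thus there is no system to solve, and no second
kernel to compare with $K$.

Avoiding the inverse also removes an exceptional case. The central difference
$K=(-\frac12,0,\frac12)$ on the points $-1,0,1$ is of type $(1,3)$ at $t=0$.
Only two of the weights $K_i/H(x_i)$ constructed in the last step are then
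positive, so the matrix inverted in the earlier proof is singular. The proof
below shows that these weights nevertheless generate $K$.

The ingredients have a longer history. For $q=0$, the sign change condition
goes back to the work of Henderson (1916) on cubic graduation formulas, and
Loader (1999) presents it as Henderson's theorem. Orthogonality to the residuals
is a classical idea of Gauss--Markov theory. For positive weights, the
Corollary amounts to the criterion for an unbiased linear estimator to have
least variance when the errors are uncorrelated with variances $1/w_i$
(Zyskind (1967); see also Kruskal (1968)). These four works are cited from
memory, for credit only. Our comparison is with the proof of Sidorenko and
Riedel, the only one for general $q$ that we know, and our contribution is
the shorter route to their theorem.

\section{Linear and Quadratic Weightings}

Sidorenko and Riedel (1993a) use their lemma once more, in their Theorem~2.
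The Corollary can take its place there as well. We state the result with
explicit hypotheses that make the weights non-negative and the fits unique.

\medskip
\noindent{\bf Theorem 2.}
{\em Let $h>0$ and $u_i=(x_i-t)/h$. Suppose that the $u_i$ form a subset of
$[-1,1]$ symmetric about $0$, with at least $p$ of them in $(-1,1)$.
If $p-q$ is even, the three weightings $1-u_i^2$, $1-u_i$ and $1+u_i$
generate the same kernel.}

\section*{Appendix. Proofs}

\noindent{\bf Proof of Theorem 1 and the Corollary.}
Given weights $w_i\ge0$, let $V$ be the subspace of $\mathbb{R}^N$ formed by the
vectors $\bigl(w_iH(x_i)\bigr)_{i=1}^N$ with $H\in\Pi$. For data $y$ and
$P\in\Pi$, put $r_i=y_i-P(x_i)$. By (\ref{moment}),
\begin{equation}\label{resid}
 \sum_i K_iy_i-P^{(q)}(t)=\sum_i K_ir_i . \tag{A.1}
\end{equation}
The convex function $F$ has derivative $-2\sum_i w_iH(x_i)r_i$ at $P$ in the
direction $H$, so $P$ is a fit exactly when $r\in V^\perp$ (for the ordinary
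dot product). Every $r\in V^\perp$ occurs: take $y=r$ and $P=0$. By
(\ref{resid}), the weights therefore generate $K$ if and only if
$K\in(V^\perp)^\perp=V$. This is (\ref{factor}).

If (\ref{factor}) holds with $w_i\ge0$, then $H(x_i)$ has the sign of $K_i$
whenever $K_i\ne0$. So $H$ has a root in each sign change, and there are at
most $p-1$ of these. Conversely, if $K$ has $m\le p-1$ sign changes, pick in
each a point $z_l$ different from all the $x_i$. With a suitable overall sign,
$H(x)=\pm\prod_{l=1}^m(x-z_l)$ has at $x_i$ the sign of $K_i$ whenever
$K_i\ne0$. Thus (\ref{factor}) holds with $w_i=K_i/H(x_i)\ge0$.
This proves the equivalence.

For the last sentence of the theorem, these weights suffice if $K$ has $p$ or
more non-zero entries. Otherwise, give weight $1$ to $p$ data points including
all those with $K_i\ne0$, and weight $0$ to the rest. The unique fit
interpolates the data at these $p$ points, so the right side of (\ref{resid})
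vanishes. \hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem 2.}
We follow the parity argument of Sidorenko and Riedel. With weights $1-u_i^2$,
the fit is unique, depends linearly on $y$, and reproduces every polynomial
in $\Pi$. These weights therefore generate a kernel $K$ of type $(q,p)$. By the
Corollary, $K_i=(1-u_i^2)Q(u_i)$ for some $Q\in\Pi$. Reflecting the data about
$t$ reflects the fit, so $K_{N+1-i}=(-1)^qK_i$. We may thus replace $Q(u)$ by
$\frac12\bigl(Q(u)+(-1)^qQ(-u)\bigr)$. As $p-1-q$ is odd, this removes the
term in $u^{p-1}$. Now
\[
 K_i=(1\mp u_i)\cdot(1\pm u_i)Q(u_i),\qquad (1\pm u)Q(u)\in\Pi ,
\]
and the Corollary shows that both linear weightings generate $K$.
\hfill$\Box$

\bigskip
\noindent{\bf References}
\medskip

Cleveland, W. S. (1979).
Robust locally weighted regression and smoothing scatterplots.
{\em J. Amer.\ Statist.\ Assoc.} {\bf 74} 829--836.

Hastie, T. and Loader, C. (1993).
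Local regression: automatic kernel carpentry.
{\em Statist.\ Sci.} {\bf 8} 120--143.

Henderson, R. (1916).
Note on graduation by adjusted average.
{\em Trans.\ Actuar.\ Soc.\ Amer.} {\bf 17} 43--48.

Kruskal, W. (1968).
When are Gauss--Markov and least squares estimators identical?
A coordinate-free approach.
{\em Ann.\ Math.\ Statist.} {\bf 39} 70--75.

Loader, C. (1999).
{\em Local Regression and Likelihood.} Springer, New York.

M\"uller, H. G. (1987).
Weighted local regression and kernel methods for nonparametric curve fitting.
{\em J. Amer.\ Statist.\ Assoc.} {\bf 82} 231--238.

Sidorenko, A. and Riedel, K. S. (1993a).
Sufficient conditions for a linear estimator to be a local polynomial
regression. arXiv:1803.06050 (posted 2018).

Sidorenko, A. and Riedel, K. S. (1993b).
Optimal boundary kernels and weightings for local polynomial regression.
arXiv:1803.06044 (posted 2018).

Zyskind, G. (1967).
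On canonical forms, non-negative covariance matrices and best and simple
least squares linear estimators in linear models.
{\em Ann.\ Math.\ Statist.} {\bf 38} 1092--1109.

\end{document}
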